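# A Short Proof of a Convergence Criterion for the Penalty Method in State-Constrained Control of the Obstacle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** An optimal control problem for the obstacle inequality with a state constraint is considered, and the inequality is replaced by an equation with a cubic penalty. A short proof of Serovajsky's convergence theorem for this method is given under a condition that is also necessary: the distance between the set of approximately admissible controls and the set of optimal controls tends to zero. This condition replaces the hypotheses of the original statement, which are incompatible as printed. An example shows that the existence of an interior state is not sufficient.

**Keywords** Optimal control • Penalty method • State constraint • Variational inequality

**Mathematics Subject Classification.** Primary 49J40, Secondary 49J45, 35J86

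## 1 Introduction

Penalization is a classical way to reduce a variational inequality to an equation (see [1, 2]). It is widely used in optimal control (see, for example, [3, 4], and [5, 6] for the cubic penalty). Control problems for variational inequalities with state constraints are studied in [7–10].

We consider the main result of Serovajsky [10, Theorem 3.3]. It asserts that the optimal controls $v_k$ of the penalized problems have costs tending to the original minimum, and that a subsequence converges strongly to an optimal control $v_*$.

Its hypotheses need a correction. The set $Y$ of allowed states is assumed to be bounded in $H_0^1(\Omega)$ and to contain a state in its weak interior. Every non-empty weakly open set in this space contains a line, so the printed statement holds vacuously. If boundedness is dropped, or if the norm interior is used, the statement is false (Example 4.1). The proof in [10] relies on a different property, namely that $v_*$ is admissible for the penalized problems. We prove both conclusions under a weaker form of this property, which is also necessary (Theorem 3.3). Thus our proof covers every case in which the conclusions are true.

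The argument of [10] quotes the convergence theorem for the penalty method from [1]. It then identifies the limit of the nonlinear term by almost everywhere convergence and passes to the limit in the inequality. The shortest related argument that we know is that of Alphonse and Wachsmuth [11, Lemmas 2.9, 2.12 and Proposition 2.14], which concerns the states for penalties of linear growth. They bound the penalized states, estimate the violation of the obstacle, extract a weak limit, check its feasibility and use it as a test function.

We test with the positive part of the penalized state instead. This function is feasible from the start, so all those preliminary steps disappear, and the result is an explicit error bound that is uniform in the control. No limit is taken in the equation or the inequality, and no multiplier or regularity theory is needed. One extraction of a subsequence of controls then gives admissibility, optimality and strong convergence together.

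Testing with a feasible function close to an infeasible approximation goes back at least to Falk [12]. Error bounds for penalty methods are also known (see, for example, [4, 13]), and no novelty is claimed for the rate. Lemma 2.1 is classical, and Lemma 2.2 is a form of the usual argument for convergence of minimizers (see [14]). Both are proved below.

The proof of the main theorem is contained in Sects. 2 and 3. Section 4 discusses its hypothesis. Section 5 derives the second convergence theorem of [10], with a corrected sign, from the same lemmas.

## 2 Problem Statement

Let $\Omega\subset\mathbb R^n$, $n\le3$, be non-empty, open and bounded. We equip $H_0^1(\Omega)$ with the scalar product $(y,z)=\int_\Omega\nabla y\cdot\nabla z\,dx$ and the norm $\|\cdot\|$. The norms of $H^{-1}(\Omega)$ and $L_p(\Omega)$ are $\|\cdot\|_{-1}$ and $\|\cdot\|_p$. We use three standard facts:

- the embedding $H_0^1(\Omega)\subset L_4(\Omega)$ is continuous (Sobolev);
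- the embedding $L_2(\Omega)\subset H^{-1}(\Omega)$ is compact (Rellich);
- if $u\in H_0^1(\Omega)$, then $u^\pm=\max(\pm u,0)\in H_0^1(\Omega)$ and $(u^+,u^-)=0$, so $\|u^+\|\le\|u\|$.

Put $Z=\{z\in H_0^1(\Omega)\mid z\ge0\}$. The state $y=y[v]\in Z$ of a control $v\in L_2(\Omega)$ is defined by

$$(y,z-y)\ge\int_\Omega v(z-y)\,dx\quad\forall z\in Z.\tag{1}$$

Let $\varepsilon_k>0$, $\varepsilon_k\to0$. The penalized state $u=y_k[v]\in H_0^1(\Omega)$ is the weak solution of

$$-\Delta u+\varepsilon_k^{-1}a(u)=v,\qquad a(u)=-(u^-)^3.\tag{2}$$

Both states exist and are unique, being the minimizers of continuous, coercive, strictly convex functionals. These are $E(z)=\frac12\|z\|^2-\int_\Omega vz\,dx$ on $Z$ and $E(z)+(4\varepsilon_k)^{-1}\|z^-\|_4^4$ on $H_0^1(\Omega)$.

Let $V\subset L_2(\Omega)$ be convex, closed and bounded, and let $Y\subset H_0^1(\Omega)$ be closed. Unlike [10], we do not require $Y$ to be convex or bounded. We assume throughout that

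$$U=\{(v,y[v])\mid v\in V,\ y[v]\in Y\}$$

is non-empty. For given $y_\partial\in L_2(\Omega)$ and $\chi>0$ put

$$I(v,y)=\frac12\|y-y_\partial\|_2^2+\frac\chi2\|v\|_2^2 .$$

**Problem P1** *Find a pair in $U$ at which $I$ attains the value $\mu=\inf I(U)$.*

In the next two lemmas $S$ denotes either $y[\cdot]$ or one fixed map $y_k[\cdot]$.

**Lemma 2.1** *For all $v,w\in L_2(\Omega)$,*

$$\|Sv-Sw\|\le\|v-w\|_{-1}.\tag{3}$$

*Consequently, if $v_s\to v$ weakly in $L_2(\Omega)$, then $Sv_s\to Sv$ strongly in $H_0^1(\Omega)$.*

*Proof* For (1), test each of the two inequalities with the other solution and add. For (2), test the difference of the equations with $Sv-Sw$ and use that $a$ is non-decreasing. In both cases

$$\|Sv-Sw\|^2\le\int_\Omega(v-w)(Sv-Sw)\,dx,$$

which gives (3). The second assertion follows from the compact embedding. □

**Lemma 2.2** *Let $\mu_S=\inf\{I(v,Sv)\mid v\in V,\ Sv\in Y\}$ be finite. Suppose that $(v_s,y_s)\in V\times Y$ and*

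$$\|y_s-Sv_s\|\to0,\qquad\limsup_{s\to\infty}I(v_s,y_s)\le\mu_S.\tag{4}$$

*Then $I(v_s,Sv_s)\to\mu_S$. Every subsequence of $\{(v_s,y_s)\}$ has a further subsequence converging strongly in $L_2(\Omega)\times H_0^1(\Omega)$ to a pair $(v,Sv)\in V\times Y$ with $I(v,Sv)=\mu_S$.*

*Proof* The set $V$ is weakly compact, so any subsequence contains one along which $v_s\to v\in V$ weakly. By Lemma 2.1 and (4), both $Sv_s$ and $y_s$ tend strongly to $Sv$. Hence $Sv\in Y$, and so $I(v,Sv)\ge\mu_S$. Expanding $\|v+(v_s-v)\|_2^2$, we get

$$I(v_s,y_s)=I(v,Sv)+\frac\chi2\|v_s-v\|_2^2+o(1).$$

Now (4) forces $I(v,Sv)=\mu_S$ and $\|v_s-v\|_2\to0$. Thus $I(v_s,Sv_s)\to\mu_S$ along a subsequence of every subsequence, and therefore along the whole sequence. □

**Theorem 2.3** *The set $V_*$ of optimal controls of Problem P1 is non-empty.*

*Proof* Apply Lemma 2.2 with $S=y[\cdot]$ to a minimizing sequence. □

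## 3 Approximation of the Control Problem

Define

$$V_k=\{v\in V\mid y_k[v]\in Y\},\qquad I_k(v)=I(v,y_k[v]).$$

**Problem P2** *Find a control $v_k\in V_k$ with $I_k(v_k)=\inf I_k(V_k)$.*

**Lemma 3.1** *If $V_k$ is non-empty, then Problem P2 has a solution.*

*Proof* Apply Lemma 2.2 with $S=y_k[\cdot]$ to a minimizing sequence. □

The following estimate is the only link between (1) and (2) that we need.

**Lemma 3.2** *For every $v\in L_2(\Omega)$,*

$$\|y_k[v]-y[v]\|^2\le2\varepsilon_k^{1/3}\int_\Omega|v|^{4/3}dx.$$

*Proof* Write $u=y_k[v]$ and $y=y[v]$. Since $y\ge0$, we have $a(u)(u-y)\ge(u^-)^4$. Test (2) with $u-y$, take $z=u^+$ in (1), and add:

$$(u,u-y)+(y,y-u^+)\le\int_\Omega u^-\big(-v-\varepsilon_k^{-1}(u^-)^3\big)\,dx.$$

The left side equals

$$\tfrac12\big(\|u-y\|^2+\|y-u^+\|^2+\|u\|^2-\|u^+\|^2\big),$$

so it is at least $\frac12\|u-y\|^2$. The integrand on the right can be positive only where $(u^-)^3<\varepsilon_k|v|$. There it is at most $u^-|v|\le\varepsilon_k^{1/3}|v|^{4/3}$. □

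Put $\rho_k=\sqrt2\,\varepsilon_k^{1/6}\sup_{v\in V}\|v\|_{4/3}^{2/3}$. Then $\rho_k\to0$ and

$$\|y_k[v]-y[v]\|\le\rho_k\quad\forall v\in V.\tag{5}$$

By (3) with $w=0$, the exact and penalized states of controls in $V$ lie in one bounded set. The functional $I$ is Lipschitz on bounded sets. Hence (3) and (5) give

$$\big|I_k(w)-I(v,y[v])\big|\le C\big(\|w-v\|_2+\rho_k\big)\quad\forall v,w\in V,\tag{6}$$

with $C$ independent of $k$.

**Theorem 3.3** *Suppose that*

$$d_k:=\inf\{\|w-v\|_2\mid w\in V_k,\ v\in V_*\}\to0,\tag{7}$$

*where $\inf\emptyset=\infty$. Then Problem P2 is solvable for large $k$, and any solutions $v_k$ have the following properties:*

(i) *$I(v_k,y[v_k])\to\inf I(U)$;*

(ii) *every subsequence of $\{v_k\}$ has a further subsequence along which $v_k\to v_*$ in $L_2(\Omega)$ and $y_k[v_k]\to y[v_*]$ in $H_0^1(\Omega)$, both strongly, with $v_*\in V_*$.*

*Conversely, if solutions $v_k$ exist for large $k$ and satisfy* (i), *then* (7) *holds.*

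*Proof* By (7), the set $V_k$ is non-empty for large $k$, so $v_k$ exists. Using (6) with $w\in V_k$ and $v\in V_*$, we get $I_k(v_k)\le\mu+C(d_k+\rho_k)$. Therefore

$$\limsup_{k\to\infty}I_k(v_k)\le\mu.\tag{8}$$

By (5) and (8), the pairs $(v_k,y_k[v_k])\in V\times Y$ satisfy (4) with $S=y[\cdot]$. Lemma 2.2 gives (i) and (ii).

Conversely, (i) and (6) with $v=w=v_k$ imply (8), and hence (ii). Then $d_k\le\operatorname{dist}(v_k,V_*)\to0$. □

*Remark 3.4* Assertions (i) and (ii) contain the conclusions of [10, Theorem 3.3]. The proof there starts from $\min I_k(V_k)\le I_k(v_*)$, which treats an optimal control $v_*$ as an element of $V_k$. This is the case $d_k=0$. In the language of [14], condition (7) asks for a recovery sequence.

## 4 Conditions on the State Constraint

We first show that (7) cannot be replaced by the existence of an interior state.

*Example 4.1* Take $\Omega=(0,\pi)$, $y_\partial=0$, $w_t=-1+t\cos x$, and

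$$V=\{w_t\mid0\le t\le2\},\qquad Y=\Big\{y\ \Big|\ \int_\Omega y\,dx\ge0,\ \|y\|\le R\Big\},$$

where $\sup_{v\in V}\|v\|_{-1}<R\le\infty$. Both sets are convex and closed, and every state $y[w_t]$ belongs to $Y$.

By (1), $y[v]=0$ if and only if $v\le0$. Since $w_2>0$ near $x=0$, we have $\int_\Omega y[w_2]\,dx>0$. For finite $R$, the state $y[w_2]$ therefore lies in the norm interior of the bounded set $Y$. For $R=\infty$ it lies in the weak interior. In both cases $w_2\in V_k$ for large $k$ by (5), so $v_k$ exists.

We have

$$I(w_t,y[w_t])\ge\frac\chi2\|w_t\|_2^2=\frac{\chi\pi}2\Big(1+\frac{t^2}2\Big),$$

with equality at $t=0$. Thus $\mu=\chi\pi/2$ and $V_*=\{w_0\}$.

Let $t\le1$ and $u=y_k[w_t]$. Testing (2) with $u^+$ gives $\|u^+\|^2=\int_\Omega w_tu^+dx\le0$. So $u\le0$, and $u\ne0$ because $w_t\ne0$. Hence $u\notin Y$. It follows that $v_k=w_t$ with $t>1$, and

$$I(v_k,y[v_k])\ge\mu+\chi\pi/4,\qquad\|v_k-w_0\|_2^2\ge\pi/2.$$

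Both (i) and (ii) fail.

An interior state is sufficient in the following situations, where the interior is taken in the norm topology. Part (c) uses the familiar device of choosing a continuity point of a monotone value function.

**Corollary 4.2** *Problem P2 is solvable for large $k$, and* (i), (ii) *hold, in each of these cases.*

(a) *Some $v_*\in V_*$ lies in the $L_2$-closure of $\{w\in V\mid y[w]\in\operatorname{int}Y\}$. This is so if $y[v_*]\in\operatorname{int}Y$.*

(b) *$Y$ is convex, $0\in V$ and $0\in\operatorname{int}Y$.*

(c) *$Y$ is convex, $y_0=y[v_0]\in\operatorname{int}Y$ for some $v_0\in V$, and in both problems $Y$ is replaced by $Y_\lambda=y_0+\lambda(Y-y_0)$, where $\lambda>0$ lies outside a certain at most countable set.*

*Proof* (a) If $w\in V$ and $y[w]\in\operatorname{int}Y$, then $w\in V_k$ for large $k$ by (5). So $\limsup d_k\le\|w-v_*\|_2$, which can be made arbitrarily small.

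(b) For $v_*\in V_*$ and $0<t<1$ we have $tv_*\in V$ and $y[tv_*]=ty[v_*]\in\operatorname{int}Y$. Thus (a) applies.

(c) By convexity, $Y_\sigma\subset\operatorname{int}Y_\lambda$ for $0<\sigma<\lambda$. The minimum $\mu(\lambda)$ of Problem P1 for $Y_\lambda$ is finite and non-increasing, so it has at most countably many discontinuities. Let $\lambda$ be a point of continuity and $\sigma<\lambda$. By (5), an optimal control for $Y_\sigma$ is admissible in Problem P2 for $Y_\lambda$ when $k$ is large. Then (6) gives $\limsup I_k(v_k)\le\mu(\sigma)$. Letting $\sigma\uparrow\lambda$, we obtain (8), which implies (i) and (ii). □

No additional hypothesis is needed if, as is common in numerical analysis, the constraint is relaxed by the error bound.

**Corollary 4.3** *Replace $V_k$ in Problem P2 by $\{v\in V\mid\operatorname{dist}(y_k[v],Y)\le\rho_k\}$. Then this problem is solvable for every $k$, and its solutions satisfy* (i) *and* (ii).

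*Proof* By (5), the new set contains every $v_*\in V_*$. Lemma 3.1, applied to the closed $\rho_k$-neighborhood of $Y$, gives a solution $v_k$. Choose $z_k\in Y$ with $\|z_k-y_k[v_k]\|\le2\rho_k$. Then $\|z_k-y[v_k]\|\le3\rho_k$ and

$$I(v_k,z_k)=I_k(v_k)+o(1)\le I_k(v_*)+o(1)=\mu+o(1).$$

Apply Lemma 2.2 with $S=y[\cdot]$ to the pairs $(v_k,z_k)$. □

## 5 Second Approximation

In [10], Problem P2 is approximated in turn by penalizing the equation. Fix $k$, and let $\delta_m>0$, $\delta_m\to0$. Put

$$I_k^m(v,y)=I(v,y)+\frac1{2\delta_m}\|f\|_2^2,\qquad f=-\Delta y+\varepsilon_k^{-1}a(y)-v,$$

with $I_k^m=\infty$ if $f\notin L_2(\Omega)$. We have corrected the sign of $a(y)$ in the residual of [10] so that it agrees with (2). If $f\in L_2(\Omega)$, then $y=y_k[v+f]$.

**Problem P3** *Find a pair $(v_k^m,y_k^m)$ minimizing $I_k^m$ on $V\times Y$.*

**Theorem 5.1** *Let $V_k$ be non-empty. Then Problem P3 has a solution for every $m$. For any such solutions, $I_k(v_k^m)\to\min I_k(V_k)$ as $m\to\infty$, and a subsequence of $\{v_k^m\}$ converges strongly in $L_2(\Omega)$ to a solution of Problem P2.*

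*Proof* Put $\mu_k=\min I_k(V_k)$. The pair $(v_k,y_k[v_k])$ has zero residual, so $\inf I_k^m(V\times Y)\le\mu_k$. Along a subsequence of a minimizing sequence, the controls and the residuals converge weakly in $L_2(\Omega)$ to some $v\in V$ and $f$. By Lemma 2.1, the states converge strongly to $y=y_k[v+f]\in Y$. The norm is weakly lower semicontinuous, so $(v,y)$ solves Problem P3.

If $f_m$ is the residual of a solution, then $I(v_k^m,y_k^m)\le\mu_k$ and $\|f_m\|_2^2\le2\delta_m\mu_k$. By (3),

$$\|y_k^m-y_k[v_k^m]\|\le\|f_m\|_{-1}\to0.$$

Lemma 2.2 with $S=y_k[\cdot]$ gives the remaining assertions. □
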